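# Fictitious play can robustly miss the pure Nash equilibrium in two-player identical interest games

Claude

*Autonomous unpublished manuscript*

Fictitious play (FP) can converge to a mixed Nash equilibrium (NE) of an identical interest game, which is a main reason for adding sampling or inertia to it. The familiar examples disappear when payoffs are perturbed, and with two players both continuous-time FP and alternating FP generically reach a pure NE. We prove that ordinary FP, with simultaneous updates, has no such guarantee. For every $\delta>0$ and all sufficiently large $m$, we construct an open set of $m\times m$ identical interest games with utilities in $(0,1)$ and a unique pure NE, whose utility exceeds $1-\delta$. From all but a fraction $\delta$ of initial conditions, and under any tie-breaking rule, FP earns less than $\delta$ in every iteration and converges to a mixed NE. The required number of actions is very large.

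*Key words:* fictitious play, identical interest games, equilibrium selection, generic convergence

---

## 1. Introduction

Fictitious play (Brown 1951) is widely used for distributed optimization, with the objective serving as the common utility of the players (Lambert et al. 2005). Its beliefs approach the set of Nash equilibria in every identical interest game (Monderer and Shapley 1996). An optimizer, however, needs a pure NE. This has led to variants with inertia (Young 2004, Marden et al. 2009) and to the Monte Carlo fictitious play (MCFP) of Kiatsupaibul et al. (2024).

Are such modifications needed outside exceptional games? Kiatsupaibul et al. (2024) motivate MCFP with a symmetric $2\times2$ game in which the players miscoordinate, a phenomenon also studied by Fudenberg and Kreps (1993). An arbitrarily small change in one payoff rules out permanent miscoordination in that game. Practitioners generally expect convergence to a pure NE to be the rule (see Swenson and Poor 2019), and several theorems support them.

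The closest of these is due to Swenson et al. (2018): in almost every identical interest game, continuous-time FP converges to a pure NE from almost every initial condition. Krishna and Sjöström (1998) generically exclude cyclic continuous-time convergence to equilibria in which both players use more than two actions. When two players update alternately, FP reaches a pure NE in nondegenerate identical interest games (Berger 2007). The known negative results concern other questions. The cycling example of Foster and Young (1998) does not have identical interests, and the lower bound of Panageas et al. (2023) shows an exponentially long but finite delay.

We show that generic convergence to a pure NE fails for ordinary FP already with two players. The failure has the following features: (i) it occurs on an open set of games, (ii) it does not depend on tie-breaking, (iii) it can affect any fraction less than one of the initial conditions, and (iv) it can cost almost the entire range of utilities, even when the pure NE is unique.

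At a nondegenerate completely mixed NE of a two-player game, half of the eigenvalues of the utility's Hessian are positive. Every added pair of actions therefore brings a new unstable direction. We make the sequence of best replies execute a program that measures and corrects the drift in all of these directions, including those created by the program itself. The program has more instructions than the game has actions, so each action must serve in many places. Two ingredients have precedents: the use of a clock to make a symmetric network compute (Orponen 1996), and the greedy avoidance of short cycles in a graph (Erdős and Sachs 1963).

The construction has limitations. The games are far too large to simulate, and feature (iii) is obtained by adding many copies of a starting action. We make no claim about small games or about how common the failure is.

Section 2 reduces the problem to finding what we call a trap. Section 3 introduces the auxiliary games from which it is built, and Section 4 implements the program. Section 5 proves the main theorems.

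## 2. Identical interest games and traps

A two-player identical interest game is a matrix $A$. Both players receive $A_{ab}$ when player 1 chooses $a$ and player 2 chooses $b$. FP starts from pure or mixed beliefs $(p_1,q_1)$. In iteration $k$, the players simultaneously choose $a_k\in\arg\max_a(Aq_k)_a$ and $b_k\in\arg\max_b(A^\top p_k)_b$, and update

$$p_{k+1}=\frac{kp_k+e_{a_k}}{k+1},\qquad q_{k+1}=\frac{kq_k+e_{b_k}}{k+1}.$$

Equivalently, they maximize the *scores* $y^1_k=kAq_k$ and $y^2_k=kA^\top p_k$, which satisfy

$$y^1_{k+1}=y^1_k+Ae_{b_k},\qquad y^2_{k+1}=y^2_k+A^\top e_{a_k}.\tag{1}$$

**Example 1.** Let $A=\operatorname{diag}(1,\alpha)$ with $\alpha>0$. Once the players choose the same action, they repeat it forever. If they never do, their frequencies of the first action have a sum tending to 1. At the three equilibria this sum is $0$, $2$ and $2\alpha/(1+\alpha)$. Since FP approaches the equilibria, permanent miscoordination requires $\alpha=1$. $\triangleleft$

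Adding a constant to all of a player's scores has no effect. We therefore measure a vector by its *spread*, $\operatorname{sp}(y)=\max_a y_a-\min_a y_a$.

**Definition 1.** Let $A$ be a square matrix of size at least two, and let $y^1,y^2$ be score vectors. An *$\varepsilon$-run* is a sequence of score-maximizing choices in which the initial scores $y^1,y^2$, and every update (1), may be perturbed by at most $\varepsilon$ in each coordinate. We call $(A,y^1,y^2)$ a *trap* if there are $\varepsilon>0$, $R$ and $T$ such that in every $\varepsilon$-run:

- both score vectors always have spread at most $R$;
- each player uses every action in each successive block of $T$ iterations.

**Proposition 1.** *Let $(A,y^1,y^2)$ be a trap. Every $\tilde A$ sufficiently close to $A$ has a completely mixed NE with the following property. If the process (1) for $\tilde A$ starts within $\varepsilon$ of $(y^1,y^2)$, then the frequencies of play converge to this NE at rate $O(1/k)$.*

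*Proof of Proposition 1.* Restrict the bilinear form of $A$ to vectors with coordinate sum zero. If it were degenerate, some such $\zeta\ne0$ would make $\zeta^\top Ae_b$ independent of $b$. Then $\zeta^\top y^1_k$ would be unbounded under one of two constant perturbations, namely zero or a small multiple of $\zeta$. This contradicts the bound on the spread.

Hence, for $\tilde A$ near $A$, there is $\lambda>0$ with $\operatorname{sp}(\tilde A\zeta)\ge\lambda\|\zeta\|$ whenever $\zeta$ sums to zero. The process for $\tilde A$ is an $\varepsilon$-run for $A$. Thus the frequencies $\bar q_k$ of player 2 satisfy $\operatorname{sp}(\tilde A\bar q_k)\le 2R/k$, and

$$\|\bar q_k-\bar q_l\|\le(2R/\lambda)(1/k+1/l).$$

They converge to the unique probability vector $q^*$ for which $\tilde Aq^*$ is constant. Each coordinate of $q^*$ is at least $1/T$. The same argument applies to player 1. ■

## 3. An auxiliary cell game

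Choose integers $h,M$ and positive numbers $\eta,\rho,\nu,\mu$ with

$$1\gg 1/h\gg\eta\gg\rho\gg\nu\gg\mu\gg1/M,\tag{2}$$

meaning that each is sufficiently small in terms of those to its left. Put $c=1-1/M$. Throughout the construction of the trap, constants in $O(\cdot)$ are absolute. Three further parameters $N,\kappa,\varepsilon$ will be chosen later, in that order.

Fix $v_0,v_1,v_2,v_3\in\mathbb R^3$ with $v_i\cdot v_i=3$ and $v_i\cdot v_j=-1$ for $i\ne j$. These vectors sum to zero. A *cell* is a group of eight actions, available to both players. For $i=0,\dots,3$ it contains a *forward* action $i^+$ with vector $v(i^+)=v_i$ and a *reverse* action $i^-$ with vector $v(i^-)=-cv_i$. The pair $i^+,i^-$ is an *axis*.

In each cell $Z$, the players have *displacements* $P_Z,Q_Z\in\mathbb R^3$. Playing an action adds its vector to the player's own displacement in that cell. A *coupling* is a bilinear function of $P_Z$ and $Q_{Z'}$ for distinct cells $Z,Z'$. Given a sum $W$ of couplings, let

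$$J(P,Q)=-\sum_Z P_Z\cdot Q_Z+W(P,Q),\qquad A^0_{ab}=J(v(a),v(b)),\tag{3}$$

where each action's vector is placed in its own cell.

The *field* of player 1 in $Z$ is $\nabla_{P_Z}J$, and that of player 2 is $\nabla_{Q_Z}J$. For a field $f$, set $g_i(f)=v_i\cdot f-i$. The *nominal scores* of the actions in the cell are

$$s(i^+)=g_i(f)+\eta\beta_i,\qquad s(i^-)=-c\,(g_i(f)+5),\tag{4}$$

where $(\beta_0,\dots,\beta_3)=(1-2h,\ 2h+1,\ -1,\ 5)$. Each $s(a)$ equals $v(a)\cdot f$ plus a constant, so nominal scores obey (1) with matrix $A^0$. In the zero field, all eight are at most $-(2h-1)\eta$.

The *tour from* $a=i^\pm$ consists of the four actions of that sign, in cyclic order starting at $a$. Its vectors sum to zero. Let $L_a$ be the linear map taking them to $v_0,\dots,v_3$. The tour from $0^+$ visits

$$d_0=0,\quad d_1=v_0,\quad d_2=v_0+v_1,\quad d_3=v_0+v_1+v_2.$$

Let $\chi_1,\chi_2,\chi_3$ be the linear functionals dual to $d_1,d_2,d_3$.

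Call a set *small* if it lies in a triangle obtained from three of the $d_j$ by permuting the $v_i$, multiplying by a number in $[-1,1]$, and translating. Any three positions of a tour form a small set. So does any translate of the segment $[0,v_i]$.

**Lemma 1.** *(i) For every small set $S$ there is a vector $F$ such that all eight scores are at most $-1/8$ in each field $F-d$ with $d\in S$.*

*(ii) For every action $a$ there is a field $f_a$ in which $a$ has score zero and the other seven scores are at most $-1/8$. If $a$ is forward, all eight scores are at most $-1/8$ in the field $f_a-v(a)$.*

*Proof of Lemma 1.* As $f$ varies, $g(f)$ ranges over all vectors with sum $-6$. By (2), $|\eta\beta_i|\le1/8$.

The vectors $g(-d_j)$ are the cyclic shifts of $(0,-1,-2,-3)$, with the zero in coordinate $j$. Over any three of them, the coordinatewise maxima have sum at most $-1$, and each coordinate varies by at most 3. These two properties survive convex hulls, translations, contractions and permutations of the $v_i$. They also survive negation, because reversing the order of the $v_i$ maps $\{d_j\}$ to $\{-d_j\}$. We can therefore choose $F$ so that every coordinate of $g(F-d)$ lies in $[-13/4,-1/4]$. This proves (i).

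For (ii), choose $g_i$ to give $a=i^\pm$ score zero, and make the other three coordinates equal. They equal $-1/3$ if $a$ is reverse. They are within $1/24$ of $-2$ if $a$ is forward. Subtracting $v_i$ from the field lowers $g_i$ by 3 and raises the others by 1. The claims follow from (4). ■

## 4. A self-correcting program on the auxiliary game

The trap will have $N$ cells. We first run the program on a much larger supply of cells, which we call *roles*. Section 4.3 assigns the roles to the $N$ cells.

### 4.1. The program

List the axes of the $N$ cells as $x_1,\dots,x_{4N}$, with consecutive axes in different cells. For each player we use the *tests* in Table 1, where $(x,x')$ ranges over consecutive axes in both orders. A test compares two actions $a,a'$. It comes with two sequences of actions of equal length, the *words* $\omega(a)$ and $\omega(a')$.

**Table 1. Tests and their words.**

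| Level | Pair $(a,a')$ | Word $\omega(a)$ | Sum of its vectors |
|---|---|---|---|
| 1 | $(x^+,x'^+)$ | $x^-x^+x^-\cdots x^-$, of length $2M-1$ | $0$ |
| 2 | $(x^-,x'^-)$ | $x^-x^+$ | $v(x^+)/M$ |
| 3 | $(x_1^+,x_2^-)$ and $(x_2^-,x_1^+)$ | the tour from $a$ | $0$ |

There are at most $32N$ tests in all. A test of level $j$ has a threshold $\kappa\theta_j\in[0,\mu]$, to be specified later.

One *period* of the program performs all tests in order of increasing level. Each test occupies one *stage* and is preceded by ten *relay stages*. Every stage has its own *work roles*. In a test stage, two roles $X,X'$ are *pinned*: they will be assigned to the cells of $a,a'$. All other roles are *free*.

Some free roles serve as *bits*. A bit has value 0 when both displacements are zero, and value 1 when both equal $v_0$. To *set* an unused bit to a condition, both players play $0^+$ there if the condition holds. To *clear* a bit, they play $0^+$ if its value is 0, and then play $1^+,2^+,3^+$. Each bit thus receives exactly one tour from each player, whatever its value.

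A bit called the *flag* records that no test has yet been positive. The first relay stage of the period sets its flag to 1. Every other relay stage copies the preceding stage's flag and then clears the old one.

We describe a test of player 1. For a test of player 2, exchange the players.

**Test stage for $(a,a')$**

**Step T.1** *Compare.* Player 1 plays either $a$ in $X$ (a *positive* outcome) or $a'$ in $X'$. At the same time, player 2 plays $0^+$ in a role $Y''$.

**Step T.2** *Copy.* Player 2 plays $0^+$ in a role $Y$ if the outcome was positive, and in a role $Y'$ otherwise. At the same time, player 1 plays $0^+$ in a role $X''$.

**Step T.3** *Record.* Set a bit $B$ to the outcome.

**Step T.4** *Restore.* Player 1 completes one tour in each of $X,X',X''$, and player 2 does so in $Y,Y',Y''$. The tours are from $a$ in $X$, from $a'$ in $X'$, and from $0^+$ elsewhere. This takes ten joint moves: first the two missing initial actions, then all second actions, all third actions and all fourth actions. Use one list of ten moves conditional on $B=1$, followed by another conditional on $B=0$.

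**Step T.5** *Decide.* Let $E$ be the old flag. Set a bit $G$ to $E\wedge B$. Unless this is the last stage, set a new flag to $E\wedge\neg B$. Clear $E$ and $B$. If $G=1$, we say that the test *fires*.

**Step T.6** *Correct.* If $G=0$, player 2 plays $\omega(a)$ in $X$. If $G=1$, she plays $\omega(a')$ in $X'$. In either case, player 1 simultaneously plays a copy of $\omega(a)$ in a role $V$. At level 2, they then play the alternating word $x^-x^+\cdots x^-$ of length $2M-3$, player 2 in $X$ and player 1 in $V$. Finally, clear $G$.

A level 2 word leaves a displacement $\pm v_i/M$. At the end of each such word we reset that displacement to zero, and call the discarded vector a *remainder*. Section 5 accounts for remainders as errors in the scores. In a test that does not fire, they cancel.

Three properties follow directly from the steps. Only the first positive test of a period fires. Each player uses every action of the $N$ cells, through the pinned roles. Finally, the action counts in a period are independent of the outcomes, except that a firing test makes the tested player's opponent replace $\omega(a)$ by $\omega(a')$.

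We allot one *slot* to each joint move above, including each conditional move. For the moment, suppose that during a slot we may add an *external field* to each player's field in each work role. External fields cannot depend on the outcomes.

Call a slot *valid* if the following holds in every state that the program can reach.

- If no move is due, all nominal scores are at most $-\mu$.
- If a move is due, each player's prescribed action has score at least $\mu$ and exceeds her other scores by at least $\mu$. After the move, all scores are at most $-\mu$.

In Step T.1, both $a$ and $a'$ count as prescribed. They must have scores exactly $\mu$ and $\mu+\kappa\theta_j$, and either may be played.

**Proposition 2.** *There are couplings of size $O(\rho)$ per pair of work roles, and external fields of size $O(1)$, that make every slot valid. Under a slot's external fields, all scores before and after its move are at most $O(\rho)$.*

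*Proof of Proposition 2.* At most twelve work roles are displaced at once, and all displacements are $O(1)$. Each pair of roles will have $O(1)$ couplings, so couplings contribute $O(\rho)$ to any score.

Call an action a *candidate* in a slot if it is prescribed there for some outcome. A player has at most one candidate in each role.

Suppose that she has none in a given role. Consider her opponent's possible displacements there, before and after the slot. They form a small set. Indeed, they are either at most three positions of a tour, or zero together with consecutive partial sums of an alternating word. Those partial sums lie weakly on opposite sides of zero and differ by $v_i$ or $-cv_i$. Use the external field from Lemma 1(i), or zero if the set is $\{0\}$.

If she has a candidate $a$, use $f_a$, adding $d_j$ when a bit is to be moved from $d_j$. In a role that is not a bit, her opponent's displacement is zero at this time. By adding a multiple of $v(a)$, we may also shift the candidate's score by any constant of size $O(\rho)$.

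All noncandidates now have score at most $-\eta$. By Lemma 1(ii), so does a bit's candidate once both players have played it. It remains to arrange the scores of the candidates.

*Bits.* Suppose that $C$ is to be set to a conjunction of at most two bits or their negations. For each input $C'$, add the coupling

$$\pm2\rho\,[\chi_1(P_C)\chi_1(Q_{C'})+\chi_1(P_{C'})\chi_1(Q_C)],$$

with the minus sign for a negated input. Shift the candidates' scores to $\rho$ when the conjunction is true. They are then at most $-\rho$ when it is false. Bits that will later read $C$ are still undisplaced, and the couplings introduced below add only $O(\nu)$. To clear a bit, use a shift that exceeds all coupling contributions by $\rho$.

*Steps T.1–T.3.* Add the coupling

$$-4\mu\,(L_aP_X+L_{a'}P_{X'}+P_{X''})\cdot(Q_Y+Q_{Y'}+Q_{Y''}).\tag{5}$$

It lowers the candidates' scores by $12\mu$ after each move of Steps T.1, T.2 and T.4. Its contribution in Steps T.1 and T.2 does not depend on the outcome. Add also

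$$2\mu\,[\chi_1(L_aP_X)\chi_1(Q_Y)+\chi_1(L_aP_X)\chi_1(Q_B)+\chi_1(P_B)\chi_1(Q_Y)].\tag{6}$$

During a single move, (6) changes a candidate's score by at most $2\mu$, so the net drop is at least $10\mu$.

In Step T.1, give $a,a'$ the required scores and give the opponent's candidate score $\mu$. Let $\sigma\in\{0,1\}$ indicate a positive outcome. In Step T.2, (6) lets us give the candidates in $Y,Y',X''$ the scores $\mu+2\mu\sigma$, $2\mu$ and $\mu$. In Step T.3, it lets us give both candidates the score $-\mu+2\mu\sigma$. These three slots are valid.

*Steps T.4 and T.6.* Add the coupling

$$-4\mu\,P_V\cdot(Q_X+L_a^{-1}L_{a'}Q_{X'}).\tag{7}$$

The map $L_a^{-1}L_{a'}$ carries the vectors of $\omega(a')$ to those of $\omega(a)$. Thus every move of a word lowers both candidates' scores by at least $12c^2\mu-O(\mu/M)>2\mu$, allowing for a discarded remainder.

Consider a move of Step T.4, or of a word, in which player 1 plays $b$ in a role $Z$ and player 2 plays $b'$ in a role $Z'$. Insert slots that set a new bit $C$ to the move's condition just before it, and clear $C$ just after it. Add

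$$\nu\,[\chi_1(Q_C)\,v(b)\cdot P_Z+\chi_1(P_C)\,v(b')\cdot Q_{Z'}].$$

When the condition is true, all displacements that affect the two candidates are determined. We can therefore shift both scores to exactly $\mu$. When it is false, both are at most $O(\mu)-3c^2\nu<-\mu$. These slots are valid as well. ■

### 4.2. The clock

We now generate the external fields inside the game. For each slot, introduce a block of $M$ free *clock roles*, belonging to that slot's stage. Arrange all clock roles in a cycle, in program order. A clock role is in *state* $j$ if both displacements equal $d_j$.

A *bond* of weight $w$ between state $j$ of $Z$ and state $j'$ of $Z'$ is the coupling

$$\eta w\,[\chi_j(P_Z)\chi_{j'}(Q_{Z'})+\chi_{j'}(P_{Z'})\chi_j(Q_Z)].$$

It is *satisfied* when both roles are in the named states. For each clock role $Z$ we introduce the following bonds.

- For $1\le i\le h$, join state 1 of $Z$ to state 2 of the role $i$ places behind it, with weight 2. If $Z$ is first in its block, reduce the weight for $i=1$ to 1.
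- Join state 3 of $Z$ to state 2 of the role $M$ places ahead, with weight 3.

Let $F^1_{t,Z'},F^2_{t,Z'}$ be the external fields of slot $t$ in a work role $Z'$. For every role $Z$ of block $t$ except the first, add

$$\frac{\chi_2(Q_Z)\,F^1_{t,Z'}\cdot P_{Z'}+\chi_2(P_Z)\,F^2_{t,Z'}\cdot Q_{Z'}}{M-1}.\tag{8}$$

Start with the last block in state 2 and all other displacements zero.

**Proposition 3.** *In the resulting game, the program can be repeated indefinitely, interleaved with clock moves. In every iteration, each player's prescribed actions have nonnegative nominal scores that exceed all her other nominal scores by at least $\mu$. The two scores compared in Step T.1 are unchanged.*

*Proof of Proposition 3.* First omit (8). In a clock role in state $j$, all actions other than $j^+$ have score at most $-1+O(h\eta)$. The score of $j^+$, divided by $\eta$, equals $\beta_j$ plus the change in the total weight of satisfied bonds that the move would cause. This gives Table 2. The first column lists the nonzero states from rear to front, with exponents denoting repetition.

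**Table 2. Clock moves, with scores in units of $\eta$.**

| States | Prescribed move | Its score | Other clock scores |
|---|---|---|---|
| $2^M$ | next role, $0\to1$ | 1, or 0 if first in its block | $\le-1$ |
| $2^M\,1$ | front role, $1\to2$ | $\ge1$ | $\le-1$ |
| $2^{M+1}$ | rear role, $2\to3$ | 2 | $\le1$ |
| $3\,2^M$ | rear role, $3\to0$ | 2 | $\le1$ |

These four moves advance the pattern by one role. Since only $O(1)$ work roles are displaced, (8) changes each clock score by $O(1/M)$. It does not affect the first role of a block.

When the pattern $2^M$ covers exactly block $t$, (8) supplies exactly the external fields of slot $t$, and the best clock score is exactly zero. By validity, the slot's move is made if it is due. The clock then resumes.

While the pattern passes from block $t$ to block $t+1$, the supplied fields are within $O(1/M)$ of a convex combination of those of the two slots. Scores are affine in the fields, so all work scores are at most $O(\rho)$. The prescribed clock score is at least $\eta-O(1/M)$. By (2), it leads by at least $\mu$. ■

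### 4.3. Assigning roles to cells

By construction, coupled roles belong to the same or adjacent stages. A pinned role is coupled only to free roles of its own stage.

Given an assignment of roles to the $N$ cells, let a cell's displacement be the sum of the displacements of its roles. In each coupling, replace the two roles by their cells. Provided that coupled roles go to different cells, this defines a game $A^0$ of the form (3). The term $-P_Z\cdot Q_Z$ appears only once per cell.

**Proposition 4.** *For sufficiently large $N$, there is an assignment, independent of the thresholds, for which Proposition 3 remains true and $|A^0_{ab}|\le3$ for all $a,b$.*

*Proof of Proposition 4.* Form a multigraph whose vertices are the stages and the $N$ cells. Join consecutive stages cyclically. Regard each assigned role as an edge between its stage and its cell. Begin with the pinned roles, of which each cell has at most 68.

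There are at most $352N$ stages. Each has at most $\Lambda$ roles, where $\Lambda$ is independent of $N$. Hence at least half of the cells always hold at most $704\Lambda$ roles. Assign the free roles one at a time, each to such a cell at distance greater than 12 from its stage. Degrees remain bounded independently of $N$, so this is possible for large $N$. By considering the last edge added to a cycle, we obtain:

$$\text{no closed walk of length at most 12 uses a free role exactly once.}\tag{9}$$

In particular, distinct roles at most ten stages apart occupy different cells. If one is free, this follows from (9). For pinned roles it follows from the relay stages and the choice of tests.

Two cells are also joined by at most one coupled pair of roles. Otherwise, two such pairs give a closed walk of length at most 6. By (9), they have the same free roles. They must then differ by two pinned roles of one stage that occupy the same cell, which is impossible. Every coupled pair has size $O(\eta)$, so $|A^0_{ab}|\le3$.

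Fix an iteration, and call the stage of the clock's rear role *current*. Displaced roles are within one stage of it. Call a role *live* if it is within two stages of it. Live roles occupy distinct cells, and they include every role with a prescribed action or a nonzero field before the assignment.

The assignment creates unwanted field terms only through triples $(Z,Z',Z'')$ in which $Z$ is coupled to $Z'$, and $Z''\ne Z'$ is a displaced role in the cell of $Z'$. Such a term acts on the cell of $Z$. Since $Z'$ is more than ten stages from $Z''$, neither $Z$ nor $Z'$ is live. At least one of these two is free. The triple gives a walk of length at most 5 from the cell of $Z$, through the edges $Z,Z',Z''$, to the current stage.

If that cell held a live role, at most three more edges would close the walk, contradicting (9). Thus cells holding live roles have exactly their intended scores.

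In any other cell, two unwanted terms give a closed walk of length at most 10. By (9), their pairs $\{Z,Z'\}$ have the same free roles. Since a stage has only two pinned roles, there are at most two terms. The cell's scores are therefore at most $-(2h-1)\eta+O(\eta)\le-\eta$. This is at least $\mu$ below the prescribed scores. ■

## 5. Analysis of fictitious play

We now add a small matrix to $A^0$, so that a firing test corrects the error that it detected.

**Theorem 1.** *A trap exists.*

*Proof of Theorem 1.* Fix $N$ and the assignment from Proposition 4. Every period has the same number $T$ of iterations. Let $\ell^1,\ell^2$ be the players' action counts in a period in which no test fires. Let $D$ be diagonal, with entry $1$ for forward actions and $-c^2$ for reverse actions. Define

$$A=A^0+\kappa\left(D-\frac{D\ell^2\mathbf 1^\top}{T}-\frac{\mathbf 1(\ell^1)^\top D}{T}\right).\tag{10}$$

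Take $y^1,y^2$ to be the initial nominal scores, and put

$$K=6T+1,\quad\theta_1=K+2M,\quad\theta_2=\theta_1+2K+1,\quad\theta_3=9N(\theta_2+K).$$

We write $O'(\kappa)$ for bounds whose constants may depend on everything chosen before $\kappa$.

In an $\varepsilon$-run, a player's *error* is her actual score vector minus her nominal score vector. While both errors have spread less than $\mu$, play follows the program. A test is positive if the error at $a$ exceeds the error at $a'$ by more than its threshold, and negative if by less. At equality, either outcome is allowed.

*The effect of one period.* Identify words with their count vectors. Up to constants and perturbations, (10) shows that a period leaves both errors unchanged unless a test fires. In that case, only the tested player's error $r$ changes, and it changes by

$$(A^0+\kappa D)\big(\omega(a')-\omega(a)\big).\tag{11}$$

For each axis $x$, define

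$$u_x=r(x^+),\qquad z_x=c\,r(x^+)+r(x^-),\qquad \Delta=\sum_x\big(r(x^+)-r(x^-)\big).$$

These quantities control the error, since

$$\operatorname{sp}(r)\le2\operatorname{sp}(u)+\operatorname{sp}(z)+|\Delta|.\tag{12}$$

The $A^0$ term in (11) vanishes at levels 1 and 3, and has spread $O(1/M)$ at level 2. It is a change of fields, so by (4) and $\sum_i v_i=0$ it affects neither $z$ nor $\Delta$. Computing the $D$ term gives the following effects.

1. A level 1 firing transfers $(M-1)\kappa$ from $u_x$ to $u_{x'}$. It preserves $z$ and $\Delta$.
2. A level 2 firing transfers $c(1-c)\kappa$ from $z_x$ to $z_{x'}$. It preserves $\Delta$ and changes $u$ by $O(1/M)+O(\kappa)$.
3. A level 3 firing lowers $\Delta$ by $4(1-c^2)\kappa$ if $a$ is forward, and raises it by that amount otherwise. It changes $u$ and $z$ by $O(\kappa)$.

*Return to small errors.* Put $R_0=8N(\theta_3+K)+1$. Suppose that a period begins with both error spreads at most $R_0\kappa$. From then on, let $r$ denote a player's error at the beginning of a period, with all subsequent perturbations omitted. Assume for now that play follows the program and that the accumulated perturbations have spread at most $\kappa$.

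Remainders cancel in tests that do not fire. Every test up to and including the first positive one therefore sees $r(a)-r(a')$ with an error of at most $K\kappa$. We bound the number of firings for each player, from the highest level down.

If a level 3 test fires, all tests of lower level were negative. The forward coordinates of $r$ then have spread at most $4N(\theta_2+K)\kappa$, as do the reverse coordinates. By the choice of $\theta_3$, the quantity $\Delta$ has the tested sign and $|\Delta|\ge4\kappa$. The firing reduces $|\Delta|$ by $4(1-c^2)\kappa$. Hence the number of level 3 firings is bounded independently of $\kappa$, and $|\Delta|=O'(\kappa)$ throughout.

If a level 2 test fires, the level 1 tests were negative, so

$$z_x-z_{x'}\ge(\theta_2-K)\kappa-(\theta_1+K)\kappa=\kappa.$$

The transfer is at most half of this gap. It does not increase $\operatorname{sp}(z)$, and it reduces the variance of $z$ by at least a fixed positive amount. Only level 3 firings otherwise affect $z$. Thus the number of level 2 firings is bounded, and $\operatorname{sp}(z)=O'(\kappa)$ throughout.

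If a level 1 test fires, then $u_x-u_{x'}\ge2M\kappa$. Again the transfer does not increase the spread, and it reduces the variance by at least a fixed positive amount. A higher-level test can fire only when $\operatorname{sp}(u)\le4N(\theta_1+K)\kappa$. The changes of size $O(1/M)$ therefore do not accumulate, and

$$\operatorname{sp}(u)=O(1/M)+O'(\kappa)$$

throughout. The number of level 1 firings is bounded as well.

It follows that a period with no firing occurs within $\tau$ periods, where $\tau$ may depend on $\kappa$ but not on $\varepsilon$ or on the run. All tests in that period are negative. Each player's tested pairs connect all $8N$ actions and appear in both orders. At the end of the period, both actual errors therefore again have spread at most $R_0\kappa$.

*Choice of $\kappa$ and $\varepsilon$.* Within a period, each player has at most three uncancelled remainders. By (12) and the bounds above, the error spreads in every iteration are $O(1/M)+O'(\kappa)$. The first term has an absolute constant, so it is less than $\mu/2$ by (2).

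Choose $\kappa$ so that the second term is less than $\mu/2$ and $\kappa\theta_3\le\mu$. Then choose $\varepsilon\le\kappa/(2T\tau)$. Induction on the iterations now justifies both provisional assumptions until the return.

The initial error spreads are at most $2\varepsilon\le R_0\kappa$, so the argument repeats forever. Nominal scores take finitely many values, and each player uses every action in every period. Hence $(A,y^1,y^2)$ is a trap. ■

We can now prove the main result.

**Theorem 2.** *For every $\delta\in(0,1/2)$ and all sufficiently large $m$, there are a nonempty open set $\mathcal U\subset(0,1)^{m\times m}$ and a relatively open set $\mathcal B$ of initial beliefs with the following properties.*

*(i) Every game in $\mathcal U$ has exactly one pure NE, and its utility exceeds $1-\delta$.*

*(ii) Every game in $\mathcal U$ has a nonpure NE to which FP converges at rate $O(1/k)$, from every initial belief in $\mathcal B$ and under every tie-breaking rule. Every profile $(a_k,b_k)$ that FP plays has utility less than $\delta$.*

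*(iii) The set $\mathcal B$ contains the uniform beliefs, at least a fraction $1-\delta$ of the pure profiles, and at least a fraction $1-\delta$ of all beliefs by volume.*

*Proof of Theorem 2.* Take a trap $(A,y^1,y^2)$ with $\varepsilon\le1$, and call its actions *core* actions. Let $\Gamma$ exceed all $|A_{ab}|$ and $|y^i_a|$ by at least 1. Choose $L\ge(2\Gamma+1)T$ with $L^2>2L+\Gamma+1$, and let $U>2\Gamma$.

Add one *exit* row $\hat b$ for each core column $b$. Give each player one *prize* action, and enough identical *start* actions to bring her total to $m$. The utilities are in Table 3.

**Table 3. The extended game.**

| | core $b'$ | start | prize |
|---|---|---|---|
| core $a$ | $A_{ab'}$ | $y^1_a-L$ | $-L$ |
| start | $y^2_{b'}-L$ | $-L^2$ | $-L^2$ |
| exit $\hat b$ | $\Gamma$ if $b'=b$, otherwise $-L$ | $-L^2$ | $2\Gamma$ |
| prize | $-L$ | $-L^2$ | $U$ |

The best reply to a core column is its exit row, and the best reply to an exit row is the prize column. Best replies to a start column are core rows, whose best replies are core columns. The two prize actions are the unique best replies to each other. Thus the prize profile is the only pure NE. These comparisons are strict, so the same holds in a neighborhood of the game.

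Let $\mathcal B$ consist of the beliefs that put mass greater than $1-\delta'$ on each player's start actions. If $\delta'$ and the neighborhood are small enough, independently of $m$, the initial scores are within $\varepsilon$ of $y^i-L\mathbf 1$ on the core and of $-L^2$ elsewhere.

Suppose that the first $k$ iterations use only core actions. They form the beginning of an $\varepsilon$-run, so no action has been used more than $k-\lfloor k/T\rfloor$ times. Every core score is at least $-L-(k+1)\Gamma$. Every other score is at most

$$1-L^2+k(\Gamma+1)-L\lfloor k/T\rfloor\ \le\ 1-L^2+L-k\Gamma,$$

which is strictly smaller. By induction, play stays in the core forever.

Proposition 1 gives convergence at rate $O(1/k)$ to a completely mixed NE of the core. Dividing the score comparison by $k$ shows that no other action is a profitable deviation, so the limit is an NE of the whole game.

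Rescale utilities by $u\mapsto(u+2L^2)/(U+3L^2)$, which does not change FP. If $U$ was chosen large enough, the prize profile has utility in $(1-\delta,1)$ and every other profile has utility in $(0,\delta)$. This proves (i) and (ii).

The number of actions other than start actions does not depend on $m$. Their expected mass thus tends to zero as $m\to\infty$, whether a belief is the uniform one, a uniformly chosen pure action, or a uniformly chosen point of the simplex. Markov's inequality gives (iii). ■

**Remark 1.** Start actions are not needed to obtain an open set of games. Since the trap's bilinear form is nondegenerate, $y^1=A\zeta$ up to a constant, for some $\zeta$ with sum zero. For large $w$, the vector $wq^*+\zeta$ is positive and can serve as prior counts, and similarly for the other player. With such weighted priors, FP converges to a *completely* mixed NE on an open set of games and priors. $\triangleleft$

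**Remark 2.** In almost every game in $\mathcal U$, continuous-time FP converges to the unique pure NE from almost every initial condition (Swenson et al. 2018, Theorem 2). The differential inclusion commonly used to analyze FP therefore predicts a limiting utility above $1-\delta$, while FP itself obtains less than $\delta$ from $\mathcal B$. MCFP on the auxiliary tree game terminates at the pure NE with probability one (Kiatsupaibul et al. 2024, Theorem 1). $\triangleleft$

## 6. Conclusion

Convergence of FP to a mixed equilibrium can survive every small perturbation of a two-player identical interest game and of the initial beliefs. A guarantee of reaching a pure NE therefore cannot rest on generic payoffs, random initialization or tie-breaking. It requires a restriction on the game or a change in the algorithm, such as alternation, inertia or the sampling used in MCFP.

Three questions remain open. The first is the smallest number of actions for which a trap exists. The second is whether, on an open set of games, FP can fail from every pure profile that is not already an equilibrium. The third is whether traps occur in structured classes, such as routing and assignment games.
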